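# Positive Observers Beyond Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luenberger-type observers are known to stabilize noisy positive systems while keeping the expected state nonnegative. This paper determines the cost of keeping the state itself nonnegative. The noise entries are independent and nonnegative, and only their means are known. The plant is unstable, primitive, observable and positively stabilizable by static state feedback, with nondegenerate noise channels. We show that the least steady-state mean size of the state compatible with a violation probability $\varepsilon$ per time step is $\exp\big((\sqrt{2\theta}+o(1))\sqrt{\ln(1/\varepsilon)}\big)$, where $\theta\ge0$ is a growth rate determined by the plant. Feedback from a nonlinear lower observer attains this rate, and no causal controller improves on it. When $\theta>0$, the best affine controller of any order has cost of order $1/\varepsilon$. If there are $p$ linearly independent outputs and the sensor noise can hide a drop along the Perron vector, then $\theta=\ln\rho(A)/p$ for almost every system matrix $A$.

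## I. Introduction

In this paper, we ask how large a reserve a noisy positive system must hold in order to avoid deficits. The starting point is the work of Ohlin, Rantzer and Tegling [1], which stabilizes positive systems by feedback from upper and lower estimates. For nonnegative noise of known mean, [1, Theorem 2] gives conditions under which the *expected* state remains nonnegative and converges. We find the limit to which this guarantee can be strengthened when the noise entries are independent.

Let $J(\varepsilon)$ be the least steady-state mean size of the state for which a deficit has probability at most $\varepsilon$ per step. For the unstable, primitive plants specified in Section II, we prove matching upper and lower bounds showing that

$$
\ln J(\varepsilon)=\big(\sqrt{2\theta}+o(1)\big)\sqrt{\ln(1/\varepsilon)} .
$$

The constant $\theta$ is the rate at which an unseen deficit can grow per outlier in the noise. Thus the optimal cost grows more slowly than every power of $1/\varepsilon$, even if the noise has infinite variance. When $\theta>0$, affine controllers, including those of [1], require a cost of order at least $1/\varepsilon$. Among the plants considered here, this applies to every single-output plant covered by [1, Theorem 2].

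Positive observers and positivity-preserving state feedback are synthesized by linear programming in [2] and [3], and the two problems are treated jointly in [1]. For general linear systems, [4] enforces constraints against all noise laws with two given moments, using affine policies. The recent work [5] treats heavy-tailed disturbances with tubes generated by linear feedback. Our lower bound covers all causal controllers, and shows that restricting to affine ones can cost a factor $\varepsilon^{-1+o(1)}$.

It is well known that nonlinear estimators can outperform linear ones under moment assumptions, see [6] for the estimation of a mean. For dynamical systems, [7] constructs filters that tolerate randomly placed sensor outliers, assuming Gaussian process noise and power-bounded dynamics. Here the plant is unstable and both noises may be heavy-tailed. Several of our tools are adapted from earlier work. The masks of Section III are one-sided versions of undetectable attacks [8], [9]. The observer is of set-membership type [10], and the lower bound compares two indistinguishable experiments, as in [11]. The genericity result is related to the existence of convolutional codes with maximum distance profile [12].

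Section II states the problem. Section III defines $\theta$ and prepares the lower bounds. Section IV constructs the observer and proves the main theorem. Affine controllers are treated in Section V. Section VI evaluates $\theta$ and gives two examples, and Section VII concludes.

## II. Preliminaries

### A. Notation

Inequalities, absolute values and infima of vectors are taken entry by entry. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and $\mathbf 1$ is a vector of ones. The letter $c$ denotes a positive constant whose value may change between occurrences. It may depend on the plant and on fixed design constants, but not on $k$, $t$, $\varepsilon$ or the noise law.

### B. Problem setup

We consider the model of [1, Section V],

$$
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+Ew(t),\\
y(t)&=Cx(t)+Fv(t),
\end{aligned}\tag{1}
$$

with $x\in\mathbb R^n$, $y\in\mathbb R^p$ and an unknown deterministic $x(0)\ge0$. The input is unconstrained, and negative entries of $x$ represent deficits. The noise $\zeta(t)=(w(t),v(t))\in\mathbb R^d$ is *admissible* if its scalar entries are nonnegative, have mean one, and are independent across channels and time. Unless stated otherwise, we assume the following.

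- **(A1)** $E\ge0$, $A\ge0$, $A^q>0$ for some $q\ge1$, and the spectral radius $\rho=\rho(A)$ exceeds one.
- **(A2)** $(A,C)$ is observable, $(A,E)$ is reachable, and $F$ has full row rank.
- **(A3)** There is a gain $K$ such that $A_K=A+BK$ is nonnegative and Schur.

Assumption (A3) is part of the conditions in [1, Theorem 2]. Let $\pi,r>0$ be left and right Perron vectors of $A$ with $\pi^\top r=1$. We use the norm $\|x\|=\pi^\top|x|$.

**Definition 1** *(Cost of positivity).* A controller is a sequence of measurable maps $u(t)=\kappa_t(y(0),\dots,y(t))$. It is *$\varepsilon$-safe with cost at most $J$* if

$$
\limsup_{t\to\infty}\mathbb P\big(x(t)\not\ge0\big)\le\varepsilon,
\qquad
\limsup_{t\to\infty}\mathbb E\|x(t)\|\le J
$$

for every admissible noise and every $x(0)\ge0$. The infimum of such $J$ over all controllers is $J(\varepsilon)$. The infimum over controllers with all $\kappa_t$ affine is $J_{\rm aff}(\varepsilon)$.

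**Proposition 1** *(Positive equilibrium).* There are $x^*>0$ and $u^*$ with $x^*=Ax^*+Bu^*$.

*Proof.* Let $x^\circ=(I-A_K)^{-1}r\ge0$, so that $(I-A)x^\circ=r+BKx^\circ$. Take $x^*=x^\circ+r/(\rho-1)$ and $u^*=Kx^\circ$. ∎

## III. Hidden deficits

The difference between two solutions of (1) with the same inputs and outputs satisfies

$$
\xi(t+1)=A\xi(t)+E\omega(t),\qquad C\xi(t)+F\nu(t)=0 .\tag{2}
$$

**Definition 2** *(Masks).* A *mask* of length $T\ge0$ consists of $\xi(0),\dots,\xi(T)$ and vectors $\delta(t)=(\omega(t),\nu(t))\ge-\mathbf 1$ satisfying (2) for $0\le t<T$. An *outlier* is a scalar entry of $\delta$ that exceeds one. Let $g(k)$ be the supremum of $\|\xi(T)_-\|$ over masks of any length with $\|\xi(0)_-\|\le1$ and at most $k$ outliers.

The function $g$ is nondecreasing and $g\ge1$. Outliers may be arbitrarily large, but positivity of the plant prevents them from creating a deficit directly. Indeed, $\xi(t+1)\ge-A\xi(t)_--E\mathbf 1$. With $e_0=\|E\mathbf 1\|/(\rho-1)$, this gives

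$$
\|\xi(t+j)_-\|+e_0\le\rho^j\big(\|\xi(t)_-\|+e_0\big).\tag{3}
$$

Dividing a mask by a number at least one gives a mask with no new outliers. Hence, if at most $k$ outliers occur from time $\tau$ onwards,

$$
\|\xi(T)_-\|\le g(k)\max\big(1,\|\xi(\tau)_-\|\big).\tag{4}
$$

**Lemma 1.**

(a) A mask with at most $k$ outliers and length $T\ge n(k+1)$ satisfies $\|\xi(\tau)\|\le c$ for some $\tau\ge T-n(k+1)$.

(b) Each $g(k)$ is finite, and the following limit exists:

$$
\theta=\lim_{k\to\infty}\frac{\ln g(k)}{k}\in[0,\,n\ln\rho].
$$

*Proof.* One of the last $k+1$ blocks of $n$ steps has no outlier, so $|\delta|\le\mathbf 1$ there. By observability, the state at the start of this block is a fixed linear function of these entries. This proves (a). Applying (3) from time $\tau$, or from time zero for shorter masks, gives $g(k)\le c\rho^{nk}$.

Now take a mask with $\|\xi(0)_-\|\le1$ and at most $k+l$ outliers. Let $\tau\le T$ be the last time preceded by at most $k$ outliers, so that $\|\xi(\tau)_-\|\le g(k)$. If $\tau<T$, then (3) gives $\|\xi(\tau+1)_-\|\le c_1g(k)$ with $c_1=\rho(1+e_0)$, and at most $l$ outliers remain. In both cases, using (4), we obtain $g(k+l)\le c_1g(k)g(l)$. Fekete's lemma applied to $\ln(c_1g(k))$ gives the limit. ∎

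The next lemma shows that a nearly worst mask can be produced from rest, using outliers whose sizes build up gradually.

**Lemma 2.** Let $\theta>0$. For every large $k$ there is a mask with $\xi(0)=0$, length $T\le ck$ and $\|\xi(T)_-\|\ge g(k)/c$. Its outliers carry distinct labels $j\in\{1,\dots,k\}$, and the outlier labelled $j$ is at most $c\,g(j)$.

*Proof.* Choose a mask that attains at least half the supremum $g(k)$. By Lemma 1(a), after deleting an initial segment and dividing by a constant, we may assume

$$
T\le n(k+1),\qquad\|\xi(0)_-\|\le1,\qquad\|\xi(T)_-\|\ge g(k)/c .
$$

Since $g(k)\to\infty$, (3) implies $T>q$ for large $k$.

We first bound the positive part of the state. Fix $\eta>0$ with $E\mathbf 1\le(\rho-1)\eta r$. The inequality $\xi\ge\eta r$ is preserved along any mask. As $\xi(T)$ has a negative entry, it holds at no time. On the other hand,

$$
\xi(t+q)\ge A^q\xi(t)_+-A^q\xi(t)_--c\mathbf 1 .
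$$

Since $A^q>0$, it follows that

$$
\|\xi(t)\|\le c\big(1+\|\xi(t)_-\|\big),\qquad t\le T-q.\tag{5}
$$

Delete the last $q$ steps. By (3), the final deficit is still at least $g(k)/c$ for large $k$.

Label the outliers chronologically. If label $j$ occurs at time $t$, then $\|\xi(t)_-\|\le g(j)$. By (3) and (5), both $\xi(t)$ and $\xi(t+1)$ have norm at most $c\,g(j)$. Keep these states fixed, and consider all $\delta(t)\ge-\mathbf 1$ that satisfy (2) and are at most one in the unlabelled positions. This polyhedron is nonempty and contains no line, so we can replace $\delta(t)$ by a vertex. A vertex solves one of finitely many nonsingular linear systems, with right-hand side bounded by $c\,g(j)$. This gives the bound on the outliers.

Finally, $\|\xi(0)\|\le c$ by (5). By (A2), we can prepend $n$ steps that satisfy (2) and steer zero to $\xi(0)$, with $|\delta|\le c\mathbf 1$. Division by a constant brings the new entries into $[-1,1]$. ∎

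To turn masks into lower bounds, say that a scalar random variable $X$ *absorbs* $s\ge0$ *with weight* $a>0$ if $\mathbb Ef(X)\ge a\,\mathbb Ef(X+s)$ for all measurable $f\ge0$. Zero is absorbed with weight one, and adding an independent variable to $X$ preserves the property. Memorylessness gives two examples.

- An exponential variable of mean $1/2$ absorbs every $s$ with weight $e^{-2s}$.
- If $G$ is geometric with parameter $\beta$, meaning $\mathbb P(G\ge i)=\beta^i$ for $i=0,1,\dots$, then $sG$ absorbs $s$ with weight $\beta$. Its mean is $s\beta/(1-\beta)$.

**Lemma 3.** Let $(\xi,\delta)$ solve (2) for $T$ steps with $\xi(0)=0$. Suppose that the noise entries are i.i.d. and absorb all entries of $\delta_+$ and $\delta_-$. Let $a_+$ and $a_-$ be the corresponding products of weights. Then, for every controller and every $t\ge T$,

$$
\mathbb P\big(x(t)\not\ge0\big)\le\frac{a_+}{2}
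\quad\Longrightarrow\quad
\mathbb E\|x(t)\|\ge\frac{a_-}{2}\,\|\xi(T)_-\| .
$$

Assumptions (A1)–(A3) are not needed, and any $\pi>0$ may be used in the norm.

*Proof.* Let $X^\pm$ be the state at time $t$ when $\delta_\pm$ is added to the noise at times $t-T,\dots,t-1$. By induction and (2), the two runs have the same outputs and inputs before time $t$. Therefore $X^+=X^-+\xi(T)$. Independence gives

$$
\mathbb P\big(x(t)\not\ge0\big)\ge a_+\,\mathbb P(X^+\not\ge0),
\qquad
\mathbb E\|x(t)\|\ge a_-\,\mathbb E\|X^-\| .
$$

Thus $X^+\ge0$ with probability at least $1/2$, and on this event $|X^-|\ge\xi(T)_-$. ∎

## IV. Nonlinear lower observers

Fix $\gamma>\theta$, so that $g(j)\le ce^{\gamma j}$ for all $j$. For a large integer $k$, set $T=n(k+1)$, $N=dT$ and

$$
b_j=e^{\gamma(k-j)}\quad(0\le j\le k),
\qquad
\alpha=\prod_{j=0}^k\frac{N}{b_j}=N^{k+1}e^{-\gamma k(k+1)/2}.\tag{6}
$$

A nonnegative noise sequence over $T$ steps is *plausible* if, for some $j\in\{0,\dots,k\}$, at most $j$ of its $N$ entries exceed $b_j$.

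Let $\hat x(t)$ be a fixed linear deadbeat estimate based on the previous $n$ inputs and outputs. It exists by observability, and its error is a fixed linear function of the noise during those steps.

**Definition 3** *(Lower estimate).* An *explanation* at time $t\ge T$ is a solution $x'$ of (1) on $[t-T,t]$ that has the applied inputs and plausible noise, and reproduces $y(t-T),\dots,y(t-1)$. Its initial state is arbitrary. Set

$$
\underline x(t)=\inf x'(t)-r,
$$

with the infimum over all explanations. If there are none, set $\underline x(t)=\hat x(t)$.

Fixing the positions of the large noise entries leaves a linear program. Each entry of the infimum is therefore the least value of at most $2^N$ linear programs. In particular, it is measurable.

**Lemma 4.** There is a number $S=ce^{\gamma k}\ge1$ with the following property. If $m\ge1$ bounds all noise entries at times $t-T,\dots,t-1$, then

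$$
x(t)-\underline x(t)\le Smr,\qquad|x(t)-\hat x(t)|\le Smr .
$$

The true noise on this window is plausible with probability at least $1-\alpha$, and in that case $x(t)-\underline x(t)\ge r$.

*Proof.* Take an explanation whose noise has at most $j$ entries above $b_j$. Subtract the true trajectory and divide by $b_jm$. The result is a mask with at most $j$ outliers and length at least $n(j+1)$. Lemma 1(a) and (4) give

$$
\|(x'(t)-x(t))_-\|\le c\,b_jm\,g(j)\le ce^{\gamma k}m .
$$

Together with $|x(t)-\hat x(t)|\le cmr$, this proves the two bounds.

If the true noise is not plausible, its $(j+1)$-th largest entry exceeds $b_j$ for every $j=0,\dots,k$. There are at most $N^{k+1}$ ordered choices of these distinct entries. By independence and Markov's inequality, each choice has probability at most $\prod_jb_j^{-1}$. If the true noise is plausible, the true trajectory is an explanation. ∎

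### A. Feedback from the lower estimate

An outlier can cause a sudden drop in $\underline x$, and a negative estimate need not give a safe input. We therefore keep a second estimate $z$, which accepts a new value only if it is an improvement or the old value has expired.

Let $h$ be a sufficiently large constant, and set $H=\lceil hk^2\rceil$ and $R=hS/\alpha$. Apply $u=0$ before time $T$. An *update* at time $t$ means setting $z(t)=\underline x(t)$. The first update is at time $T$. For $t>T$, form the prediction

$$
z^{\rm p}(t)=Az(t-1)+Bu(t-1).
$$

Update if $\underline x(t)\ge z^{\rm p}(t)$, or if the previous update was at time $t-H$. Otherwise set $z(t)=z^{\rm p}(t)$. Let $\tilde z(t)$ be the entrywise projection of $z(t)$ onto $[\hat x(t)-Rr,\ \hat x(t)+Rr]$, and apply

$$
u(t)=u^*+K\big(\tilde z(t)-x^*\big).\tag{7}
$$

**Lemma 5.** For all large $k$, the controller (7) is $ck^2\alpha$-safe with cost at most $ck^2e^{\gamma k}$.

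*Proof.* Fix $t\ge T+2H$. Let $m$ be the maximum of one and all noise entries at times $t-2H-T,\dots,t-1$. Bounding the maximum by the sum gives $\mathbb Em\le ck^2$. Let $\mathcal G$ be the event that $m\le1/\alpha$ and the windows used at all times in $[t-2H,t]$ are plausible. Then $\mathbb P(\mathcal G^c)\le ck^2\alpha$. On $\mathcal G$, Lemma 4 gives

$$
r\le x(\tau)-\underline x(\tau)\le Smr,\qquad t-2H\le\tau\le t.\tag{8}
$$

Let $e=x-z$. We claim that on $\mathcal G$, for $t-H\le\tau\le t$,

$$
0\le e(\tau)\le c_2Smr,\qquad z(\tau)\ge z^{\rm p}(\tau),\tag{9}
$$

where $c_2$ does not depend on $h$.

Let $\sigma\in(\tau-H,\tau]$ be the latest update. Then $r\le e(\sigma)\le Smr$, and between updates the error evolves by $e\mapsto Ae+Ew$. Hence $e\ge0$ on $[\sigma,\tau]$, and the upper bound in (9) holds if $\tau-\sigma\le q$. Otherwise there was no update at $\tau$, so (8) gives $e_i(\tau)<Smr_i$ for some $i$. Since $e(\tau)\ge A^qe(\tau-q)$ and $A^q>0$, we get $e(\tau-q)\le cSmr$. Propagating $q$ steps forward proves the upper bound.

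The second inequality in (9) needs proof only when an update at $\tau$ is forced by expiry. In that case

$$
x(\tau)-z^{\rm p}(\tau)\ge\rho^Hr\ge(S/\alpha)\,r\ge x(\tau)-\underline x(\tau).
$$

The middle inequality holds for large $h$, because $\ln(S/\alpha)=O(k^2)$. This proves (9). Taking $h\ge c_2+1$ also ensures that $\tilde z=z$ on $[t-H,t]$ whenever $\mathcal G$ occurs.

We next bound the cost. Whether or not $\mathcal G$ occurs, $|\tilde z(t)-x(t)|\le(R+Sm)r$. Together with (9), this gives

$$
\mathbb E\|\tilde z(t)-x(t)\|\le cS\,\mathbb Em+R\,\mathbb P(\mathcal G^c)\le ck^2S .
$$

The projection also makes this expectation finite at the earlier times $t\ge T$. The closed loop satisfies

$$
x(t+1)-x^*=A_K\big(x(t)-x^*\big)+BK\big(\tilde z(t)-x(t)\big)+Ew(t).\tag{10}
$$

Since $A_K$ is Schur, $\limsup_t\mathbb E\|x(t)\|\le ck^2S$.

It remains to bound the violation probability. On $\mathcal G$, (7) and (9) give $z(\tau+1)-x^*\ge A_K(z(\tau)-x^*)$ for $t-H\le\tau<t$. Since $A_K\ge0$,

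$$
x(t)\ge z(t)\ge x^*+A_K^H\big(x(t-H)-Rr-x^*\big).\tag{11}
$$

As $x^*>0$, Markov's inequality yields

$$
\mathbb P\big(x(t)\not\ge0\big)\le\mathbb P(\mathcal G^c)+c\|A_K^H\|\big(\mathbb E\|x(t-H)\|+R+1\big).
$$

The norm $\|A_K^H\|$ decays exponentially in $H$, and $\ln(S/\alpha^2)=O(k^2)$. For sufficiently large $h$, the upper limit of the last term is therefore at most $\alpha$ for all large $k$. ∎

The main result now follows by combining the observer with the masks of Section III.

**Theorem 1.** Under (A1)–(A3),

$$
\lim_{\varepsilon\to0}\frac{\ln J(\varepsilon)}{\sqrt{\ln(1/\varepsilon)}}=\sqrt{2\theta}.
$$

The lower bound holds even if the controller only has to handle one known admissible i.i.d. noise law, which depends on the plant but not on $\varepsilon$.

*Proof.* *Upper bound.* By (6), $ck^2\alpha=\exp(-(\gamma/2+o(1))k^2)$. Lemma 5 thus gives an $\varepsilon$-safe controller with $k=(1+o(1))\sqrt{2\ln(1/\varepsilon)/\gamma}$. Consequently

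$$
\ln J(\varepsilon)\le(1+o(1))\sqrt{2\gamma\ln(1/\varepsilon)} .
$$

Let $\gamma$ decrease to $\theta$.

*Lower bound for $\theta=0$.* Take unit exponential noise. The vector $Ax(t)+Bu(t)$ is independent of $w(t)$. If $w'$ is an independent copy of $w(t)$, the triangle inequality gives $2\,\mathbb E\|x(t+1)\|\ge\mathbb E\|E(w(t)-w')\|>0$. The cost is therefore bounded away from zero.

*Lower bound for $\theta>0$.* For each large $k$, divide the mask of Lemma 2 by the number of scalar entries of $\delta$. The final deficit is then at least $g(k)/(ck)$. The former outliers have sizes $0<s_{kj}\le c\,g(j)$, and the absolute values of the other entries sum to at most one.

Let $G_{kj}$ be independent geometric variables with parameters

$$
\beta_{kj}=\frac{1}{8k^3\max(1,s_{kj})}.
$$

The sum $\sum_{k,j}s_{kj}G_{kj}$ has mean at most $\sum_k1/(4k^2)<1/2$. Add an independent exponential variable of mean $1/2$, and a positive constant that makes the total mean one. Draw all noise entries independently from the resulting law.

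For mask number $k$, use the geometric terms to absorb the former outliers, and the exponential term for the other entries. Then $a_-\ge e^{-2}$ and

$$
a_+\ge e^{-2}\prod_{j=1}^k\frac1{ck^3g(j)}=\exp\big(-(\theta/2+o(1))k^2\big).
$$

We can therefore choose $k=(1+o(1))\sqrt{2\ln(1/\varepsilon)/\theta}$ with $a_+>2\varepsilon$. By Lemma 3, any controller that is $\varepsilon$-safe for this law has cost at least

$$
\frac{g(k)}{ck}=\exp\Big((1+o(1))\sqrt{2\theta\ln(1/\varepsilon)}\Big). \qquad∎
$$

**Remark 1.** By (11), the same probability bound applies to the ordering $0\le z(t)\le x(t)$. Thus $z$ is a positive lower estimate in the sense of [1], with high probability in steady state. No prior upper bound on the state is used. The constant $\theta$ does not depend on $B$.

## V. Affine feedback

The controllers of [1] are affine in the measured outputs. The next theorem shows that neither higher order nor time variation lets this class approach Theorem 1.

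**Theorem 2.** Assume (A1)–(A3) and $\theta>0$. Then, for $0<\varepsilon\le1/6$,

$$
\frac1{c\,\varepsilon}\le J_{\rm aff}(\varepsilon)\le\frac c\varepsilon .
$$

*Proof.* For the upper bound, apply $u=\lambda u^*+K(\hat x-\lambda x^*)$ from time $n$ onwards. As in (10), $\limsup_t\mathbb E\|x(t)-\lambda x^*\|\le c$. By Markov's inequality, it suffices to take $\lambda$ of order $1/\varepsilon$.

For the lower bound, note that $g(k)e^{-\theta k/2}\to\infty$. Hence infinitely many $k$ satisfy $g(j)\le g(k)e^{-\theta(k-j)/2}$ for all $j\le k$. For these $k$, the entries of $\delta_+$ in Lemma 2 sum to at most $c\,g(k)$, and those of $\delta_-$ sum to at most $ck$. Taking $k$ large and rescaling gives a solution of (2) from zero such that, for some $i$,

$$
\xi_i(T)=-1,\qquad\sum_l(\delta_+)_l\le c_3,\qquad\sum_l(\delta_-)_l\le\varepsilon/2 .
$$

Here $l$ ranges over channels and times, and $c_3$ is independent of $\varepsilon$.

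Under an affine controller, $x_i(t)$ is an affine function of the noise. For $t\ge T$, let $\phi_l$ be its coefficients over the last $T$ steps. Adding $\delta$ to the noise there leaves the inputs unchanged, so $\sum_l\phi_l\delta_l=-1$. Hence some $l$ satisfies $\phi_l\ge1/\varepsilon$ or $\phi_l\le-1/(2c_3)$.

Let each noise entry equal $1/\beta$ with probability $\beta=3\varepsilon\le1/2$, and zero otherwise. Write $x_i(t)=Y+\phi_l\zeta_l$, with $Y$ independent of $\zeta_l$. In the first case,

$$
\mathbb E|x_i(t)|\ge\beta\,\mathbb E\big(|Y|+|Y+\phi_l/\beta|\big)\ge\phi_l\ge1/\varepsilon .
$$

In the second case, $\varepsilon$-safety gives, for large $t$,

$$
\beta/2\ge\mathbb P(x_i(t)<0)\ge\beta\,\mathbb P\big(Y<|\phi_l|/\beta\big).
$$

Thus $Y\ge|\phi_l|/\beta$ with probability at least $1/2$, and

$$
\mathbb E|x_i(t)|\ge(1-\beta)\,\mathbb E|Y|\ge\frac1{24c_3\varepsilon}. \qquad∎
$$

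**Remark 2.** The gain from nonlinearity is one-sided. Under the last noise law, an entry of $w(t)$ jumps by $1/\beta$ with probability $\beta$, independently of $u(t)$. Every controller therefore has $\mathbb P(\|x(t+1)\|\ge1/(c\beta))\ge\beta$. Deficits can be made rare at low cost, although large values of the state cannot be prevented.

## VI. Growth per outlier

We now evaluate $\theta$. The sensor noise can hide a drop along the dominant mode if

$$
Cr=F\nu_0\quad\text{for some }\nu_0\ge0.\tag{12}
$$

This holds for every $A$ if $C\ge0$ and $F$ is positive diagonal. It also holds if the columns of $F$ positively span $\mathbb R^p$, as for two-sided sensor noise.

**Theorem 3.** Assume (A1) and (A2).

(a) If (12) holds, then $\theta\ge(\ln\rho)/p$.

(b) Fix $E$, $F$ and a matrix $C$ of full row rank. For all $A$ outside a set of Lebesgue measure zero, $\theta\le(\ln\rho)/p$.

*Proof.* (a) By Carathéodory's theorem for cones, $\nu_0$ can be chosen with at most $p$ nonzero entries. The mask $\xi(t)=-\rho^tr$, $\omega=0$, $\nu(t)=\rho^t\nu_0$ shows that $g(pT)\ge\rho^T$.

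(b) Fix $L>n/p$ and a pattern of fewer than $pL-n$ outlier positions at times $0,\dots,L$. Let $W_t$ be the span of the columns of $E$ at the outlier positions of $\omega(t)$. Let $Z_t$ be the preimage under $C$ of the span of the columns of $F$ at the outlier positions of $\nu(t)$. For $0\le s\le t<L$, consider the linear conditions

$$
\begin{aligned}
\xi(\tau)&\in Z_\tau &&(s\le\tau\le t),\\
\xi(\tau+1)-A\xi(\tau)&\in W_\tau &&(s\le\tau<t),\\
A\xi(t)&\in W_t+Z_{t+1}.
\end{aligned}\tag{13}
$$

We first find $s$, $t$ and one real matrix $A$, not necessarily nonnegative, for which (13) has only the zero solution.

*Dimension count.* Define $V_0=Z_0$ and $V_{\tau+1}=(AV_\tau+W_\tau)\cap Z_{\tau+1}$. If $AV_\tau+W_\tau+Z_{\tau+1}=\mathbb R^n$, then

$$
\dim V_{\tau+1}\le\dim V_\tau+\dim W_\tau-\operatorname{codim}Z_{\tau+1}.
$$

Since $C$ is onto, $\operatorname{codim}Z_\tau$ is at least $p$ minus the number of outliers in $\nu(\tau)$. If the spanning condition held for all $\tau<L$, summation would give $\dim V_L<0$. Let $t$ be the first time at which it fails.

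Say that two subspaces are *in general position* if they intersect trivially or span $\mathbb R^n$. Suppose that $A$ is invertible and that, for all $\tau\le t$, the subspace $AV_\tau$ is in general position with both $W_\tau$ and $W_\tau+Z_{\tau+1}$. Let $s\le t$ be the last time with $V_s=Z_s$. For $s\le\tau<t$, we then have $AV_\tau+W_\tau\ne\mathbb R^n$, so $AV_\tau\cap W_\tau=\{0\}$. Also $AV_t\cap(W_t+Z_{t+1})=\{0\}$. A solution of (13) satisfies $\xi(\tau)\in V_\tau$. Hence $\xi(t)=0$, and backward induction shows that the whole solution vanishes.

*A matrix with these properties.* Choose a complete flag $U_0\subset\dots\subset U_n$ whose members are in general position with all $W_\tau$ and $W_\tau+Z_{\tau+1}$. Then choose a complete flag $U'$ in general position with all $U_j$, with $Z_0$, and with all $(U_j+W_\tau)\cap Z_{\tau+1}$. These are finitely many generic conditions. Let $f_j$ span $U_j\cap U'_{n-j+1}$, so that

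$$
U_j=\operatorname{span}(f_1,\dots,f_j),\qquad U'_{n-j}=\operatorname{span}(f_{j+1},\dots,f_n).
$$

Define $A_\lambda f_j=\lambda^jf_j$, use $A_\lambda$ in the recursion for $V_\tau$, and let $\lambda\downarrow0$.

Suppose that $V_\tau$ has dimension $j$ and converges to a complement of $U'_{n-j}$, as it does for $\tau=0$. It is then the graph of a bounded linear map from $U_j$ to $U'_{n-j}$. Applying $A_\lambda$ multiplies each entry of this map by a positive power of $\lambda$, so $A_\lambda V_\tau\to U_j$. The required general position at time $\tau$ thus holds for small $\lambda$.

If $U_j+W_\tau+Z_{\tau+1}\ne\mathbb R^n$, then $j+\dim(W_\tau+Z_{\tau+1})<n$ and we have reached $t$. Otherwise, continuity of sums and intersections in general position gives $V_{\tau+1}\to(U_j+W_\tau)\cap Z_{\tau+1}$. By the choice of $U'$, the induction continues. Thus $A_\lambda$ has the required properties for small $\lambda$.

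*Passing to almost every matrix.* For the resulting $s,t$, the coefficient matrix of (13) is affine in $A$ and has full column rank for one $A$. Some maximal minor is therefore a nonzero polynomial in $A$. Exclude the zero sets of these polynomials for the countably many $L$ and patterns.

For any remaining $A$, a mask with the given pattern satisfies (13) up to bounded residuals, since its other entries lie in $[-1,1]$ and $C$ is onto. Hence $\|\xi(s)\|\le c_L$, where $c_L$ depends only on $L$ and the plant. In a mask with at most $k$ outliers, one of the last $\lfloor k/(pL-n)\rfloor+1$ blocks of $L+1$ steps has fewer than $pL-n$ outliers. Apply (3) from that block, or from time zero if the mask is shorter. This gives

$$
\theta\le\frac{L+1}{pL-n}\ln\rho .
$$

Let $L\to\infty$. ∎

When (A3) and both parts of Theorem 3 apply, the optimal cost is

$$
J(\varepsilon)=\exp\left((1+o(1))\sqrt{\frac2p\,\ln\rho(A)\,\ln\frac1\varepsilon}\,\right).\tag{14}
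$$

**Remark 3.** Some condition such as (12) is needed. If $A-LC$ is nonnegative and Schur for a gain $L$ with $LF\le0$, then every mask satisfies $\xi(t+1)\ge(A-LC)\xi(t)-c\mathbf 1$. In that case $g$ is bounded and $\theta=0$. Also, part (b) says nothing about a prescribed sparse $A$, whereas Theorems 1 and 2 have no exceptional set.

For a single output, (12) follows from the conditions in [1].

**Corollary 1.** Let $p=1$, assume (A1) and (A2), and suppose that gains satisfying [1, Theorem 2(i)] exist. Then Theorems 1 and 2 apply with $\theta\ge\ln\rho$. In particular, for some admissible noise, no controller keeps the state almost surely nonnegative with bounded mean.

*Proof.* The cited conditions imply (A3). They also provide a gain $\underline L$ with $A-\underline LC$ nonnegative and Schur, and $\underline LF\mathbf 1\ge0$. If $\underline LCr\le0$, then $(A-\underline LC)r\ge\rho r$, contradicting stability. Hence $\underline L_iCr>0$ for some $i$. The row $\underline L_iF$ is nonzero with nonnegative sum, so $\underline L_iF_l>0$ for some $l$. Thus $Cr$ is a positive multiple of $F_l$, which gives (12). The last claim follows from the fixed noise law in Theorem 1. ∎

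**Example 1.** The noisy plant of [1, Example 3] has

$$
A=\begin{bmatrix}0.9&0.2\\0.5&0.2\end{bmatrix},\quad B=I,\quad C=\begin{bmatrix}1&-1\end{bmatrix},\quad E=0.02I,\quad F=0.06 .
$$

Assumptions (A1)–(A3) hold with $\rho=0.55+\sqrt{0.2225}\approx1.0217$. Since $Cr>0$, we have $\theta\ge\ln\rho$.

The reverse inequality can be checked directly. As $CA=[\,0.4\ \ 0\,]$, the entry $\xi_1(t)$ is bounded whenever the pair $(\omega(t),\nu(t+1))$ has no outlier. Moreover, $\xi_2(t)\ge\xi_1(t)-0.06$, so $\|\xi(t)_-\|\le c$ at such times. Unless the mask has length at most $k+1$, one of the last $k+1$ pairs has no outlier. Thus (3) gives $g(k)\le c\rho^k$. Hence (14) holds with $p=1$ and $\sqrt{2\ln\rho}\approx0.207$, while the optimal affine cost is of order $1/\varepsilon$.

**Example 2.** The subpolynomial cost does not extend to the nonpositive plants that [1] makes positive by feedback. Take the plant of [1, Example 2],

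$$
A=\begin{bmatrix}1.2&0.2\\-0.1&0.2\end{bmatrix},\quad B=I,\quad C=\begin{bmatrix}1&-1\end{bmatrix},
$$

add noise with $E=I$ and $F=-1$, and use the norm $|x_1|+|x_2|$. The two entries $\omega_1(0)=\nu(1)=s$, with all others zero, solve (2) from rest and give $\xi(2)=(1.2s,-0.1s)$.

Let the noise entries be distributed as $sG$, with $G$ geometric with parameter $1/(s+1)$. This law has mean one, and Lemma 3 applies with $a_-=1$ and $a_+=(s+1)^{-2}$. For $\varepsilon<1/4$, choosing $s+1=1/(2\sqrt\varepsilon)$ gives

$$
J(\varepsilon)\ge\frac1{20}\left(\frac1{2\sqrt\varepsilon}-1\right).
$$

A single negative entry in $A$ can therefore force a polynomial cost on every controller.

## VII. Conclusion

For plants satisfying (A1)–(A3), with independent nonnegative noise of known mean, we have determined how far positivity in expectation can be strengthened. A steady-state violation probability $\varepsilon$ costs $\exp\big((\sqrt{2\theta}+o(1))\sqrt{\ln(1/\varepsilon)}\big)$. When $\theta>0$, attaining this rate requires nonlinear feedback, since the optimal affine cost is of order $1/\varepsilon$.

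The result is asymptotic, and the constants in our construction have not been tuned for moderate $\varepsilon$. It remains open to compute $\theta$ for a general sparse plant, to find the finer order of the cost when $\theta=0$, and to attain the optimal rate with a simpler recursive observer.
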